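# On-line Load Balancing with No Stepsize Penalty: Exact Results for Stochastic Approximation in Exponential Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

On-line algorithms for routing fractions usually shrink their stepsizes or lengthen their estimation periods, because noise in the fractions is expected to increase delay. We show that two decentralized algorithms pay no such penalty at any constant stepsize. Arrivals are Poisson, processing times are exponential, and each source reads current measurements when it routes a call.

The first algorithm uses only processor busy times, counted from random offsets. Suppose the network has a stable static policy in which sources use only their least utilized processors. Then the queue length distribution converges, on time average, to the product form of that policy. If the policy uses every link, the queues and the fluctuating fractions have an explicit stationary law under which they are independent.

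The second algorithm uses queue lengths and each processor's own speed. When each call visits one processor and some static policy is stable, its long-run mean setup time almost surely equals that of the best static policy. If that policy equalizes marginal delays among each source's alternatives, the expected cumulative excess delay is bounded above by a constant, and we give an exact formula for the cost of using old measurements.

## 1 Introduction

A call cannot be connected until its setup request has been handled by one or more call processors. When a source has a choice of processors, a simple policy sends a fixed fraction of its calls to each. Good fractions depend on rates that the source does not know, so they must be learned while the network operates.

Simha and Kurose [16] treated this as a problem of stochastic approximation, and compared two ways of removing measurement noise. Stepsize control lets the stepsize tend to zero. Sampling control lets the estimation period grow. Both are judged by $D(X)$, the steady-state setup time that would result if the current fractions $X$ were frozen. By this measure noise is always harmful near the optimum, and the fractions must be kept where all queues are stable.

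Later work has largely kept this view. Bonomi and Kumar [3] use stochastic approximation to find the fractions that balance idle times. Comte et al. [7] obtain convergence guarantees for product-form networks near a stable optimum. The regret bounds for tuning a queue [5], and for learning the best random split [6], grow with the horizon. In a recent analysis of distributed routing with delays [1], the stepsize trades speed of adaptation against a penalty. Bounded regret has been proved against a different, state-dependent benchmark, shortest expected delay [12].

Calls, however, do not experience $D(X)$. The noise in $X$ comes from the queues themselves, and it tends to move traffic away from a processor that happens to be congested. We show that, for suitable measurements, this benefit cancels the harm *exactly*, whatever the stepsizes. For exponential networks with current measurements we prove the following.

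- With busy times as the measurement, the learning system has the limiting queue length distribution of a perfectly informed balanced policy, provided a stable one exists (Theorems 1 and 2). The network may have many sources, many stages and feedback. No rate or stability constraint is known to the algorithm.
- With scaled queue lengths as the measurement, the long-run setup time in a single-stage network equals the minimum over static policies (Theorem 3). This holds for all speeds, all access patterns and all feasible loads.
- In a single-stage network whose optimum equalizes marginal delays, the cumulative excess delay satisfies an identity (Theorem 4). Its only term that can push the excess above a constant is caused by holding the fractions fixed between measurements.

We are not aware of an earlier exact solution for an on-line routing algorithm coupled to its queues. The closest mathematical precedents lie outside queueing. Diffusions with inert drift [2], and related Markov processes [4], have stationary laws in which a position is independent of the drift it has accumulated.

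Section 2 gives the model. Section 3 presents the algorithm and the results for busy times. Sections 4 and 5 treat unequal speeds and delayed measurements. Proofs are in the appendices.

## 2 Problem Formulation

There are $R$ processors and $C$ sources.

- *Processors.* Processor $r$ is a single-server queue with exponential processing times of rate $\mu_r$. It holds $Q_r(t)$ calls, and $N(t)=\sum_r Q_r(t)$. The initial vector $Q(0)$ is fixed but arbitrary.
- *Arrivals.* Calls reach source $c$ from outside in a Poisson stream of rate $\lambda_c\ge0$. We put $\lambda=\sum_c\lambda_c$. A call that finishes at processor $r$ is handed to source $c$ with probability $P_{rc}$, and leaves with the remaining probability $P_{r0}$.
- *Routing.* Source $c$ has a nonempty set $K_c$ of processors, its *alternatives*. We call $(c,r)$ a *link* if $r\in K_c$. A *policy* $x$ assigns to each source a probability vector $x_c$ on $K_c$, extended by zero elsewhere.

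A source with one alternative represents fixed routing or background traffic. The network is *single-stage* if every call leaves after one processor.

When a policy is held fixed, the rates $\Lambda_c$ through the sources and $\gamma_r$ through the processors satisfy

$$\Lambda_c=\lambda_c+\sum_r\gamma_rP_{rc},\qquad \gamma_r=\sum_c\Lambda_cx_{cr}.\tag{1}$$

Put $\rho_r=\gamma_r/\mu_r$. The policy is *stable* if every $\rho_r<1$. By Jackson's theorem, the stationary law and mean population are then

$$\pi_x(q)=\prod_r(1-\rho_r)\rho_r^{q_r},\qquad J(x)=\sum_r\frac{\rho_r}{1-\rho_r}.$$

The mean setup time is $D(x)=J(x)/\lambda$, taken to be infinite if $x$ is unstable. Let $J^*$ be the minimum of $J$ over stable policies.

A policy is *balanced* if each source uses only its least utilized alternatives:

$$x_{cr}>0\quad\Longrightarrow\quad\rho_r=\sigma_c,\qquad\text{where }\sigma_c=\min_{j\in K_c}\rho_j .$$

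We judge an on-line algorithm by the time calls actually spend in the network. Its mean setup time up to time $T$ is $(\lambda T)^{-1}\int_0^TN(t)\,dt$.

## 3 A Decentralized Algorithm

### 3.1 Measurements

Each processor keeps a counter

$$Y_r(t)=Y_r(0)+\int_0^t s_r(Q_r(u))\,du .$$

We study two signals.

- *Busy-time rule.* Here $s_r(n)=\mathbf 1\{n>0\}$. The offset $Y(0)$ is independent of the traffic and has a bounded density with bounded support. For example, each processor may draw its offset uniformly from a tiny interval.
- *Queue-length rule.* Here $s_r(n)=(n+1)/\sqrt{\mu_r}$ and $Y(0)=0$.

### 3.2 Algorithm

Source $c$ chooses any stepsize $a_c>0$ and any positive probability vector $g_c$ on $K_c$. To route a call, it reads the counters of its alternatives and uses the fractions $X_c(t)=x_c(Y(t))$, where

$$x_{cr}(y)=\frac{g_{cr}e^{-a_cy_r}}{\sum_{j\in K_c}g_{cj}e^{-a_cy_j}}.\tag{2}$$

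Equivalently,

$$\frac{dX_{cr}}{dt}=-a_cX_{cr}\Big(s_r(Q_r)-\sum_{j\in K_c}X_{cj}\,s_j(Q_j)\Big).$$

This is the exponential weights method. As in [16], each measurement is compared with an average over the alternatives. Here the step is multiplicative and there is no estimation period. The sources do not communicate with one another.

Write $\mathrm{KL}(z\|x)=\sum_r z_r\log(z_r/x_r)$, and let

$$F_c(y)=-\frac1{a_c}\log\sum_{r\in K_c}g_{cr}e^{-a_cy_r}.$$

The function $F_c$ differs from $\min_{r\in K_c}y_r$ by a bounded amount. For every probability vector $z$ on $K_c$, equation (2) gives

$$\nabla F_c(y)=x_c(y),\qquad \mathrm{KL}(z\|x_c(y))=\mathrm{KL}(z\|g_c)+a_c\big(z\cdot y-F_c(y)\big).\tag{3}$$

### 3.3 Assumptions and Convergence

*A1 Accessibility.* When all links are used, every source and every processor can be reached by calls from outside.

*A2 Termination.* Under every fixed policy, a call at any processor eventually leaves.

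*A3 Balance.* There is a stable balanced policy $x^*$.

We assume A1 and A2 throughout, and A3 only where stated. In Theorems 1 and 2, the quantities $\Lambda_c,\rho_r,\sigma_c$ and $\pi=\pi_{x^*}$ refer to $x^*$. Define

$$U(y)=\sum_c\frac{\Lambda_c}{a_c\sigma_c}\,\mathrm{KL}\big(x_c^*\,\|\,x_c(y)\big)\ \ge 0 .$$

Let $\mathcal N$ be the space of vectors that are constant on each $K_c$. The fractions, and hence $U$, depend on $y$ only modulo $\mathcal N$.

**THEOREM 1:** Assume A3, with $x^*$ positive on every link. Under the busy-time rule, with any stepsizes, the process $(Q,\,Y\bmod\mathcal N)$ has a stationary probability law proportional to

$$\pi(q)\,e^{-U(y)}\,dy .$$

Under this law the queue lengths are independent of the routing fractions, and are distributed exactly as under the static policy $x^*$.

The next theorem allows any initial queues and any positive initial fractions. It also allows $x^*$ to leave links unused, in which case the counters need not have a stationary law modulo $\mathcal N$. Let $\Delta(t)$ be the $L^1$ distance between the law of $(Q(t),Y(t))$ and the product of $\pi$ with the law of $Y(t)$.

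**THEOREM 2:** Assume A3. Under the busy-time rule, with any stepsizes, as $T\to\infty$,

$$\int_0^T\Delta(t)^2\,dt=O(\log T),\qquad \frac1T\int_0^T\big|EN(t)-J(x^*)\big|\,dt=O\big(T^{-1/2}\log^{3/2}T\big).$$

The constants depend on the network, the parameters of the algorithm and the initial law.

Call a network *staged* if any two alternatives of a source have the same onward probabilities $P_{r\cdot}$. All single-stage networks are staged, as is the three-bank example of [16].

**LEMMA 1:** If a staged network has a stable policy, then A3 holds, and $x^*$ minimizes the largest utilization. If, moreover, the alternatives of each source have equal speeds, then $J(x^*)=J^*$.

The proofs of these three statements are in Appendix A.

### 3.4 Discussion

In a staged network the busy-time rule works at every feasible load, without estimating any stability constraint. When alternatives have equal speeds, its expected long-run setup time is exactly the optimal static value $J^*/\lambda$.

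The fractions themselves need not converge. In the setting of Theorem 1, consider a single-stage network in which one source, of rate $\Lambda$, can use every processor and all other traffic is background. Let $\rho$ be the common utilization. Then $e^{-U}$ is proportional to $\prod_r x_r^{\Lambda x_r^*/(a\rho)}$, and $dy$ corresponds to a multiple of $\prod_r x_r^{-1}dx$. Hence the stationary fractions have the Dirichlet law with parameters $\Lambda x^*_r/(a\rho)$.

This law is concentrated near $x^*$ when $a$ is small, but it always has full support. If $\Lambda>\mu_r$ for some $r$, the current fractions are unstable with positive probability, so $E\,D(X)=\infty$. Yet the queues are distributed just as under $x^*$. The usual measure of performance can thus be infinitely pessimistic.

## 4 Unequal Speeds

When alternatives have different speeds, equal utilization need not minimize setup time. Indeed,

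$$\frac{\partial J}{\partial\gamma_r}=\theta_r^2,\qquad\text{where }\theta_r=\frac{\sqrt{\mu_r}}{\mu_r-\gamma_r}.\tag{4}$$

Under a static policy, $\theta_r$ is the stationary mean of $(Q_r+1)/\sqrt{\mu_r}$. This motivates the queue-length rule, for which a processor needs to know only its own speed.

**THEOREM 3:** Consider any single-stage network that has a stable policy. Under the queue-length rule, with any stepsizes,

$$\lim_{T\to\infty}\frac1T\int_0^TN(t)\,dt=J^*\qquad a.s.$$

PROOF: (See Appendix B.)

There is no regularity condition on the optimum. It may leave slow processors unused, and different parts of the network may have different marginal delays.

## 5 Delayed Measurements

We now let each source choose between two modes. It may use current counters, as before. Or it may read them at its own stopping times $0=\tau_0<\tau_1<\cdots$, which tend to infinity, and use $x_c(Y(\tau_n))$ during $(\tau_n,\tau_{n+1}]$. No relation is assumed between the times of different sources.

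In the first mode put $L_c(T)=0$. In the second put

$$L_c(T)=\sum_{n:\,\tau_n<T}\mathrm{KL}\big(x_c(Y(\tau_n))\,\big\|\,x_c(Y(\tau_{n+1}\wedge T))\big).$$

**THEOREM 4:** Suppose that a single-stage network has a stable policy $x^*$ under which $\theta_r$ takes a single value $\bar\theta_c$ on each $K_c$. Let $\gamma_r$ be its flows, and put

$$V(t)=\sum_r\frac{Q_r(t)(Q_r(t)+1)}{2(\mu_r-\gamma_r)}+\sum_c\frac{\lambda_c\bar\theta_c}{a_c}\,\mathrm{KL}\big(x^*_c\|x_c(Y(t))\big).$$

Then $J(x^*)=J^*$. Under the queue-length rule, for all stepsizes and all $T$,

$$E\int_0^TN(t)\,dt-TJ^*=V(0)-EV(T)+\sum_c\frac{\lambda_c\bar\theta_c}{a_c}\,EL_c(T).\tag{5}$$

In particular, if all sources use current counters, the left side is at most $V(0)$ for every $T$.

PROOF: (See Appendix B.)

The hypothesis holds whenever an optimal policy uses all links. For an empty initial network and uniform $g_c$, we have $V(0)\le\sum_c\lambda_c\bar\theta_c\,a_c^{-1}\log|K_c|$.

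Equation (5) locates the tradeoff between estimation and optimization. Whenever $EV(T)=o(T)$, the whole long-run excess delay comes from the terms $L_c$, that is, from freezing the fractions while samples are collected.

## 6 Conclusions

For the networks considered here, on-line load balancing can match a perfectly informed static policy without filtering out its measurement noise. Busy times reproduce the entire queue length distribution of a stable balanced policy. Scaled queue lengths reproduce the optimal static mean setup time in every feasible single-stage network.

The proofs use Poisson arrivals, exponential processing times and Markov routing between stages. Except in Theorem 4, they require current counters. The benchmark is the best static or balanced policy, and state-dependent policies may do better. We do not know an exact rule that minimizes setup time when there are both several stages and unequal speeds.

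## 7 Appendix A: The Busy-Time Rule

**PROOF OF LEMMA 1:** The argument is standard for balanced loads; see [11]. In a staged network, (1) reduces to equations for the $\Lambda_c$ that do not involve $x$. Choose $x^*$ to minimize $\sum_r\mu_r\rho_r^2$ over all policies. The derivative with respect to $x_{cr}$ is $2\Lambda_c\rho_r$, so $x^*$ is balanced.

Let $S$ be the set of processors of largest utilization under $x^*$. Any source that feeds $S$ has all its alternatives in $S$. Every policy therefore sends at least as much traffic to $S$. Thus $x^*$ minimizes the largest utilization, and is stable.

If speeds are equal within $K_c$, then (4) orders the alternatives in the same way as their utilizations. Hence $x^*$ satisfies the Kuhn–Tucker conditions for the convex function $J$. □

For the rest of this appendix, assume A3 and let all rates refer to $x^*$. If $\Lambda_c>0$, balance gives $\sigma_c>0$, and so $\rho_r>0$ throughout $K_c$. By A1 and induction, all $\Lambda_c$, $\sigma_c$ and $\rho_r$ are positive.

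Between jumps, $Y$ moves with velocity $I(q)$, where $I_r(q)=\mathbf 1\{q_r>0\}$. Let $k(q',q;y)$ be the rate of jumps from $q'$ to $q$, counting a call that returns to the same processor as a jump from $q$ to $q$. The total jump rate is $\nu(q)=\lambda+\sum_r\mu_rI_r(q)$. Put $m(q,y)=\pi(q)e^{-U(y)}$.

**LEMMA 2:** We have

$$I(q)\cdot\nabla m(q,y)=\sum_{q'}m(q',y)k(q',q;y)-\nu(q)m(q,y)+\kappa(q,y)m(q,y),\tag{6}$$

where

$$\kappa(q,y)=\sum_rI_r(q)\sum_c\Lambda_cx_{cr}(y)\Big(\frac1{\sigma_c}-\frac1{\rho_r}\Big)\ge0 .$$

PROOF: Balance gives $\sum_c\Lambda_cx^*_{cr}/\sigma_c=\gamma_r/\rho_r=\mu_r$. Therefore, by (3),

$$\frac{I\cdot\nabla m}{m}=\sum_rI_r\Big(\sum_c\frac{\Lambda_cx_{cr}(y)}{\sigma_c}-\mu_r\Big).\tag{7}$$

The state $q$ can be entered in three ways. Their contributions to the sum in (6), divided by $m(q,y)$, are as follows.

- An external arrival at $r$ contributes $I_r\,\rho_r^{-1}\sum_c\lambda_cx_{cr}(y)$.
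- A move from $j$ to $r$ contributes $I_r\,\rho_r^{-1}\gamma_j\sum_cP_{jc}x_{cr}(y)$.
- An exit from $j$ contributes $\gamma_jP_{j0}$.

By (1), these add up to $\lambda+\sum_rI_r\rho_r^{-1}\sum_c\Lambda_cx_{cr}(y)$. Subtracting $\nu(q)$ and comparing with (7) gives (6). Finally, $\kappa\ge0$ because $\rho_r\ge\sigma_c$ on every link. □

Suppose the initial law has density $p_0(q,y)$. Decomposing at the last jump shows that the density at time $t$ satisfies, with $I=I(q)$,

$$p_t(q,y+tI)=e^{-\nu(q)t}p_0(q,y)+\int_0^te^{-\nu(q)(t-u)}\sum_{q'}p_u(q',y+uI)\,k(q',q;y+uI)\,du.\tag{8}$$

The jump rates are bounded, so $p$ is the increasing limit obtained by iterating (8) from zero. By Lemma 2, the time-independent function $m$ satisfies (8) with "$\ge$". Induction on the iterates gives, for every constant $b$,

$$p_0\le b\,m\quad\Longrightarrow\quad p_t\le b\,m\ \text{ for all }t.\tag{9}$$

The same argument applies to densities on $\mathbb R^R/\mathcal N$.

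**PROOF OF THEOREM 1:** Let $\omega_c(y)=\max_{K_c}y_r-\min_{K_c}y_r$. Since $x^*_c$ is positive on $K_c$, equation (3) gives

$$\mathrm{KL}(x_c^*\|x_c(y))\ge a_c\,\omega_c(y)\min_{r\in K_c}x^*_{cr}-O(1).$$

The sum $\sum_c\omega_c$ is a norm on $\mathbb R^R/\mathcal N$, so $m$ has finite mass on this quotient. Normalize $m$ and take it as the initial density. By (9), the density at time $t$ is at most the initial density. Both have mass one, so they are equal almost everywhere. □

The next lemma controls fluctuations in $q$ uniformly over the counters. For a bounded function $\psi$ of $q$, put

$$\mathcal E_y(\psi)=\sum_{q',q}\pi(q')k(q',q;y)\big(\psi(q)-\psi(q')\big)^2 .$$

**LEMMA 3:** There is a constant $c_0$ such that $\mathrm{Var}_\pi(\psi)\le c_0\,\mathcal E_y(\psi)$ for all $y$ and all bounded $\psi$.

PROOF: An $M/M/1$ queue has spectral gap $(\sqrt\mu-\sqrt\gamma)^2$. Applying this to each factor of $\pi$ gives

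$$\mathrm{Var}_\pi(\psi)\le\sum_j\frac{\rho_j}{(1-\sqrt{\rho_j})^2}\sum_q\pi(q)\big(\psi(q+e_j)-\psi(q)\big)^2 .\tag{10}$$

Fix $y$, and select for each source an alternative of largest probability. That probability is at least $1/R$. Apply A2 to the policy that always uses the selected alternatives. Each processor $j$ then has a path $j=j_0,j_1,\dots,j_\ell=0$ to the exit, with no repeated processor. Under $x(y)$ each step has probability at least $p_{\min}/R$, where $p_{\min}$ is the smallest positive number among the $P_{rc}$ and $P_{r0}$.

Put $e_0=0$. The jump from $q+e_{j_i}$ to $q+e_{j_{i+1}}$ has weight at least $\pi(q)\,(\min_r\gamma_r)\,p_{\min}/R$ in $\mathcal E_y$. Write $\psi(q+e_j)-\psi(q)$ as a sum along the path and use the Cauchy–Schwarz inequality. The inner sum in (10) is then at most $R^2\mathcal E_y(\psi)/(p_{\min}\min_r\gamma_r)$. □

**PROOF OF THEOREM 2:** We use the relative entropy method, as in [15], with $m$ as the reference measure on the full space of counters.

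*Step 1: Preliminaries.* Put $f_t=p_t/m$. The initial density is bounded and has bounded support, so $f_0\le b$ for some constant $b$. By (9), $f_t\le b$ for all $t$.

Up to time $T\ge2$ the counters lie in a box $\mathcal B$ of volume $|\mathcal B|=O(T^R)$. Set $\delta=1/|\mathcal B|$ and

$$\varphi(z)=(z+\delta)\log(1+z/\delta)-z,\qquad z\ge0 .$$

This function is convex, and $0\le\varphi(z)\le z\varphi'(z)=z\log(1+z/\delta)$. Define

$$B(w,z)=\varphi(w)-\varphi(z)-\varphi'(z)(w-z)=(w+\delta)\log\frac{w+\delta}{z+\delta}-w+z .$$

Applying $\log v\le v-1$ to $v=\sqrt{(z+\delta)/(w+\delta)}$ gives

$$B(w,z)\ge\big(\sqrt{w+\delta}-\sqrt{z+\delta}\big)^2.\tag{11}$$

*Step 2: Dissipation.* For fixed $q$, let a dot denote the derivative along $t\mapsto(t,\,y+tI(q))$. By (8), $p$ is absolutely continuous along these lines, with $\dot p=\sum_{q'}p(q')k(q',q)-\nu p$. Equation (6) gives $\dot m$. Suppressing $t$ and $y$, we obtain at the state $q$

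$$\begin{aligned}\big(m\varphi(f)\big)^{\displaystyle\cdot}&=\varphi'(f)\,\dot p+\big(\varphi(f)-f\varphi'(f)\big)\dot m\\&=\sum_{q'}m(q')k(q',q)\big[\varphi(f(q'))-B(f(q'),f(q))\big]-\nu m\varphi(f)+\kappa m\big(\varphi(f)-f\varphi'(f)\big).\end{aligned}$$

The last term is nonpositive. Integrate over $y$ and $t\in[0,T]$, and sum over $q$. All terms are absolutely integrable, since $f\le b$, $f$ vanishes outside $\mathcal B$, $m\le\pi$, and $\kappa$ and the rates are bounded. The terms containing $\varphi(f(q'))$ cancel those containing $\nu m\varphi(f)$.

Put $\psi_{t,y}=\sqrt{f_t(\cdot,y)+\delta}$. Using (11) and $\varphi(f_T)\ge0$, we get

$$\int_0^T\!\!\int_{\mathcal B}\mathcal E_y(\psi_{t,y})\,e^{-U(y)}\,dy\,dt\le\sum_q\int m\,\varphi(f_0)\,dy\le\log(1+b|\mathcal B|).\tag{12}$$

*Step 3: Distance from product form.* For any bounded $\psi\ge0$,

$$E_\pi|\psi^2-E_\pi\psi^2|\le2E_\pi|\psi^2-(E_\pi\psi)^2|\le4\big(\mathrm{Var}_\pi(\psi)\,E_\pi\psi^2\big)^{1/2}.$$

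Moreover,

$$\Delta(t)=\int_{\mathcal B}E_\pi|\psi_{t,y}^2-E_\pi\psi_{t,y}^2|\,e^{-U}dy,\qquad\int_{\mathcal B}E_\pi\psi_{t,y}^2\;e^{-U}dy\le1+\delta|\mathcal B|=2 .$$

The Cauchy–Schwarz inequality, Lemma 3 and (12) now give

$$\int_0^T\Delta(t)^2dt\le32c_0\log(1+b|\mathcal B|)=O(\log T).$$

*Step 4: The mean.* For $t\le T$, (9) gives $P(Q(t)=q)\le b|\mathcal B|\,\pi(q)$. Hence, for every $n$,

$$|EN(t)-J(x^*)|\le n\Delta(t)+(1+b|\mathcal B|)\,E_\pi[N;\,N>n].$$

Under $\pi$ the population has an exponentially decaying tail. Taking $n$ to be a large multiple of $\log T$ makes the last term $O(1/T)$. Average over $t$, and apply Step 3 with the Cauchy–Schwarz inequality. □

## 8 Appendix B: The Queue-Length Rule

Here the network is single-stage, so $\gamma_r(x)=\sum_c\lambda_cx_{cr}$. Define

$$Z_r=\frac{Q_r(Q_r+1)}{2\sqrt{\mu_r}},\qquad A_{cr}(t)=\int_0^tX_{cr}\,dY_r,$$

where $X$ denotes the fractions in use. An arrival increases $Z_r$ by $(Q_r+1)/\sqrt{\mu_r}$, and a departure decreases it by $Q_r/\sqrt{\mu_r}$. Thus

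$$Z_r(t)=Z_r(0)+\sum_c\lambda_cA_{cr}(t)-\mu_rY_r(t)+\sqrt{\mu_r}\,t+M_r(t).\tag{13}$$

Here $M_r$ is a square-integrable martingale, since $N(t)$ is at most $N(0)$ plus a Poisson variable. Its predictable variation $\langle M_r\rangle$ is at most a constant times $\int_0^t(Q_r+1)\,dY_r$.

**PROOF OF THEOREM 3:** We use fluid limits, as in [8], but apply them to the counters. Let $x^*$ be an optimal policy. Put

$$u_r=\mu_r-\gamma_r(x^*)>0,\qquad\Gamma=\sum_r\frac{\mu_r}{u_r}=J^*+R .$$

By (3) and $F_c(0)=0$,

$$\sum_rA_{cr}(t)=F_c(Y(t))=\min_{r\in K_c}Y_r(t)+O(1).\tag{14}$$

*Step 1: Linear growth.* Sum (13) over $r$, and bound the minimum in (14) by $x_c^*\cdot Y$. This gives

$$\sum_r(Z_r+u_rY_r)\le O(1+t)+\sum_rM_r .$$

Let $H(t)$ be the supremum of $1+\sum_r(Z_r+Y_r)$ over $[0,t]$. Then $\langle M_r\rangle=O(H^{3/2})$. By the strong law for martingales, almost surely $|M_r|=O(1+\langle M_r\rangle^{3/5})=O(H^{9/10})$. Therefore $H\le O(1+t)+O(H^{9/10})$.

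It follows that, almost surely, $Y_r(t)=O(t)$ and $M_r(t)=o(t)$. Fix a sample path with these properties.

*Step 2: Limits.* Take any sequence $n\to\infty$. By Helly's theorem there is a subsequence along which

$$Y_r(nt)/n\to y_r(t),\qquad A_{cr}(nt)/n\to\alpha_{cr}(t)\qquad\text{for all }t\in[0,2].$$

The limits are nondecreasing, and $y_r(t)$ is at most a constant times $t$. Since $\int_0^2Q_r(nt)\,dt$ is bounded, we may also arrange that $Z_r(nt)/n\to0$ for almost every $t$.

Put $\hat y_c=\min_{r\in K_c}y_r$. Equations (14) and (13) yield

$$\sum_r\alpha_{cr}(t)=\hat y_c(t),\qquad\mu_ry_r(t)-\sum_c\lambda_c\alpha_{cr}(t)=\sqrt{\mu_r}\,t,\tag{15}$$

the first for all $t$ and the second for almost all $t$. Call $t\in(0,2)$ *regular* if (15) holds there and all the functions $y_r,\hat y_c,\alpha_{cr}$ are differentiable there. Almost every $t$ is regular.

Each counter $Y_r$ grows at rate at least $1/\sqrt{\mu_r}$, so $\hat y_c'>0$ at a regular time. Hence $\xi_{cr}=\alpha_{cr}'/\hat y_c'$ defines a policy $\xi(t)$. For each link there are two cases.

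- If $y_r(t)>\hat y_c(t)$, continuity at $t$ and monotonicity give a gap of order $n$ between $Y_r$ and $\min_{K_c}Y_j$ throughout a scaled neighborhood of $t$. There $X_{cr}$ is exponentially small in $n$, so $\xi_{cr}=0$.
- If $y_r(t)=\hat y_c(t)$, the nonnegative function $y_r-\hat y_c$ vanishes at $t$, so $y_r'=\hat y_c'$.

In both cases $\alpha'_{cr}=\xi_{cr}y_r'$. Differentiating (15) gives

$$\big(\mu_r-\gamma_r(\xi)\big)\,y_r'=\sqrt{\mu_r}.\tag{16}$$

In particular, $\xi(t)$ is stable. Put $z=\sum_r\sqrt{\mu_r}\,y_r$. Then $z'=J(\xi)+R\ge\Gamma$ almost everywhere. Since $z$ is nondecreasing,

$$z(t)\ge\Gamma t.\tag{17}$$

*Step 3: The limits have no singular part.* Finitely many sets of links carry a stable policy. Fix one stable policy on each, and let $\varepsilon>0$ be the smallest spare capacity $\mu_r-\gamma_r$ among these policies.

Let $t_1<t_2$ be regular, and let $\xi^\circ$ be the policy fixed for the support of $\xi(t_1)$. Its links attain the minima $\hat y_c(t_1)$. Therefore

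$$\hat y_c(t_2)-\hat y_c(t_1)\le\xi_c^\circ\cdot\big(y(t_2)-y(t_1)\big).$$

Summing (15) over $r$ at both times gives

$$\varepsilon\sum_r\big(y_r(t_2)-y_r(t_1)\big)\le(t_2-t_1)\sum_r\sqrt{\mu_r}.$$

Regular times are dense, $y$ is monotone, and $y(0+)=0$. Hence $y$ is Lipschitz on $[0,2)$.

*Step 4: The upper bound.* Multiply (16) by $y_r$ and sum over $r$. On the links used by $\xi$ we have $y_ry_r'=\hat y_c\hat y_c'$, so

$$\sum_r\mu_ry_ry_r'-\sum_c\lambda_c\hat y_c\hat y_c'=z .$$

By Step 3 we may integrate this equation. Since $\sum_c\lambda_c\hat y_c^2\le\sum_r\gamma_r(x^*)y_r^2$, the result is

$$\sum_ru_ry_r(t)^2\le2\int_0^tz .$$

By the Cauchy–Schwarz inequality, $z^2\le\Gamma\sum_ru_ry_r^2$. Thus $G(t)=\int_0^tz$ satisfies $G'\le\sqrt{2\Gamma G}$. It follows that $G(t)\le\Gamma t^2/2$, and then that $z(t)\le\Gamma t$.

With (17), this gives $z(1)=\Gamma=J^*+R$. But $z(1)$ is the limit along the subsequence of

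$$\frac1n\sum_r\sqrt{\mu_r}\,Y_r(n)=R+\frac1n\int_0^nN(t)\,dt .$$

Every sequence has such a subsequence, which proves the theorem. □

**PROOF OF THEOREM 4:** We combine the quadratic value function of an $M/M/1$ queue [13] with the telescoping identity for exponential weights [9, 14]. Comparing an on-line algorithm with a fixed policy through value functions is the method of [10].

By (4) and convexity, $x^*$ is optimal. Multiply (13) by $\theta_r$, sum over $r$ and take expectations. We use

$$\theta_r(\mu_r-\gamma_r)Y_r(T)=\int_0^T(Q_r+1)\,dt,\qquad\sum_r\theta_r\sqrt{\mu_r}=J^*+R,$$

and the equality $\theta_r=\bar\theta_c$ on $K_c$. The result is

$$E\int_0^TN\,dt-TJ^*=\sum_r\theta_r\big(Z_r(0)-EZ_r(T)\big)+\sum_c\lambda_c\bar\theta_c\,E\int_0^T(X_c-x_c^*)\cdot dY.\tag{18}$$

Note that $\sum_r\theta_rZ_r$ is the first sum in $V$. Write $d_c(t)=\mathrm{KL}(x_c^*\|x_c(Y(t)))$. It remains to show that

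$$a_c\int_0^T(X_c-x^*_c)\cdot dY=d_c(0)-d_c(T)+L_c(T).\tag{19}$$

For a source using current counters, this follows by differentiating (3).

For a source that reads at stopping times, consider a period during which the counters move from $y$ to $\tilde y$. Apply (3) at both points, once with $z=x_c(y)$ and once with $z=x_c^*$. Subtraction gives

$$a_c\big(x_c(y)-x_c^*\big)\cdot(\tilde y-y)=\mathrm{KL}\big(x_c^*\|x_c(y)\big)-\mathrm{KL}\big(x_c^*\|x_c(\tilde y)\big)+\mathrm{KL}\big(x_c(y)\|x_c(\tilde y)\big).$$

Summing over the periods up to time $T$ proves (19). The integral and $d_c(T)$ have finite expectation because $Y(T)$ does, and hence so does $L_c(T)$.

Substituting (19) into (18) gives (5). The final assertion follows from $V(T)\ge0$. □
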